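\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\GLT}{\sim_{\mathrm{GLT}}}

\title{Operators with Generalized Locally Toeplitz Galerkin Matrices:\\
Principal Symbols and Weyl's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
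The theory of Generalized Locally Toeplitz (GLT) sequences starts from a known operator and a chosen numerical scheme, and computes the spectral symbol of the resulting matrices. In this article we prove a converse. Let $T:H^t\to H^{-t'}$ be an arbitrary bounded operator on the torus. Suppose that its Petrov--Galerkin matrices on the meshes of width $1/n$, $n=1,2,\dots$, divided by $n^{t+t'}$, form a GLT sequence for one scheme satisfying a Strang--Fix condition. Then $T$ has a measurable homogeneous principal symbol, determined by the GLT symbol near frequency zero. Moreover, every other scheme generated by compactly supported trial and test functions in $H^t$ and $H^{t'}$ gives a GLT sequence, with an explicit symbol. The same holds on domains with smooth geometry maps. On the torus we also allow any normalization that dominates the high-frequency norm of $T$, and show that a nonzero symbol forces it to be regularly varying. For a Hermitian coercive operator of positive order on the torus with GLT matrices, we give a necessary and sufficient condition for Weyl's law to hold with the constant predicted by the symbol, and we show that it can fail. As an application, we obtain a procedure that converts the symbol of one scheme into the symbols of the others.
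\end{abstract}

\section{Introduction}

A linear numerical method for a differential or integral equation
$$Tu=f$$
replaces it by linear systems
$$A_nu_n=f_n,$$
which grow as the mesh is refined. The asymptotic distribution of the eigenvalues of $A_n$ affects the speed of Krylov and multigrid solvers. In vibration problems it is also compared directly with the spectrum of $T$.

The theory of GLT sequences describes this distribution by a function $\kappa(x,\theta)$, called the symbol. It was founded by Tilli \cite{Tilli} and Serra-Capizzano \cite{S03,S06}, and is presented in the books \cite{GS}. Spaces of GLT sequences were identified with function spaces in \cite{Barbarino,KRS}. In the many cases that have been computed, $\kappa$ is built from the principal symbol of $T$, the geometry of the mesh, and the numerical scheme.

The known results go from the operator to the matrices. This is so for differential operators in \cite{S03,S06,GS}, and for stationary covariance kernels with a power-law spectral tail in the recent work of Simas and Wallin \cite[Theorem 3.6]{SW}. It is also so in the stability theory of spline methods for classical pseudodifferential operators \cite{AW,DPS}, where lattice sums like \eqref{intro} below are standard. In these works the principal symbol is part of the hypothesis. Similarly, Bianchi \cite{Bianchi} compares the GLT symbol with a Weyl distribution of the differential operator that is already known. The general relation of GLT theory to pseudodifferential operators, and to the spectrum of the continuous operator, was raised in \cite{S06} and is listed as open in \cite[RP 5]{S25}.

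Kiran Kumar and Sarathkumar \cite{KS} proposed to make the operator the primary object. On a direct sum of Hardy spaces they construct operators whose truncations are GLT sequences. They measure these operators by an averaged Hilbert--Schmidt seminorm and use them to compute symbols, and they observe that their class is not closed under products or adjoints. We use a seminorm of the same kind, but we apply it to the operator that is actually being discretized. We ask which operators have GLT matrices, and what the symbol of those matrices says about the spectrum of the operator.

Our main result answers the first question for Petrov--Galerkin schemes generated by the translates of a compactly supported trial function $\phi\in H^t$ and test function $\psi\in H^{t'}$. Let $T:H^t\to H^{-t'}$ be bounded on the torus. We assume no kernel, locality or symmetry. Suppose that $\{n^{-t-t'}A_n\}_{n\in\N}$ is a GLT sequence for a single scheme satisfying a Strang--Fix condition. Then there is a function $p(x,\xi)$, homogeneous in $\xi$, such that \emph{every} scheme gives a GLT sequence with symbol
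\begin{equation}\label{intro}
\kappa(x,\theta)=\sum_{\alpha\in\Z^d}p(x,\theta+2\pi\alpha)\,
\widehat\phi(\theta+2\pi\alpha)\,\overline{\widehat\psi(\theta+2\pi\alpha)} .
\end{equation}
Thus the GLT property belongs to the operator, and the germ of one symbol at $\theta=0$ determines all the others. Every measurable $p$ of degree $t+t'$ that is bounded on $|\xi|=1$ occurs.

The second question has a less expected answer. On the torus, an operator $H^{-s}\to H^s$, $s>0$, with GLT matrices always satisfies the predicted Weyl law for singular values. For a Hermitian coercive operator $H^s\to H^{-s}$ the prediction is only a lower bound for the eigenvalue counting function. It is exact if and only if the operator transfers, on average, a negligible amount of energy to much higher frequencies. Equivalently, its reduction to order zero lies in a certain $C^*$-algebra of GLT operators. In this setting, therefore, closure under products decides whether the matrices describe the spectrum of the operator.

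Section 2 contains the preliminaries. In Section 3 we introduce the seminorm and relate it to GLT sequences. GLT operators are defined in Section 4, where we prove the converse theorem (Theorem \ref{converse}), treat general normalizations, and extend the result to domains with smooth geometry maps (Theorem \ref{domains}). Section 5 concerns the spectrum (Theorems \ref{negative} and \ref{weyl}). In Section 6 we apply the results to the computation of symbols.

\section{Preliminaries}

A matrix-sequence is a family $\{A_n\}_n$ of matrices of size $n^d$, with rows and columns indexed by $\{1,\dots,n\}^d$. The index $n$ runs through $\N$ unless a subset is named. Everything in Sections 2 and 3 also holds along any infinite subset of $\N$. We write $\|\cdot\|$ for operator norms and $L^2$ norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. A sequence is \emph{bounded} if it is bounded in operator norm. We put
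$$B=[-\pi,\pi)^d,\qquad d\mu=(2\pi)^{-d}\,dx\,d\xi .$$

\begin{definition}
We write $\{A_n\}_n\sim_\sigma\kappa$ if the singular values $s_i(A_n)$ satisfy
$$\lim_{n\to\infty}\frac1{n^d}\sum_iF(s_i(A_n))=\int_{[0,1]^d\times B}F(|\kappa|)\,d\mu
\qquad\text{for all }F\in C_c(\R).$$
If $\kappa=0$, the sequence is \emph{zero-distributed}.
\end{definition}

\begin{definition}
The sequences $\{A_{n,r}\}_n$, $r\in\N$, form an \emph{approximating class of sequences} (a.c.s.) for $\{A_n\}_n$ if there are $\varepsilon_r\to0$ such that, for each $r$ and all large $n$, the difference $A_n-A_{n,r}$ is the sum of a matrix of rank at most $\varepsilon_rn^d$ and a matrix of norm at most $\varepsilon_r$.
\end{definition}

For a continuous function $a$ let $D_n(a)=\operatorname{diag}_ja(j/n)$. For a trigonometric polynomial $f=\sum_kf_ke^{ik\cdot\theta}$ let $T_n(f)=[f_{i-j}]_{i,j}$. The following is one of the equivalent definitions in \cite{GS}.

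\begin{definition}
Let $\kappa$ be measurable on $[0,1]^d\times B$. We write $\{A_n\}_n\GLT\kappa$ if there are finite sums $\sum_iD_n(a_{i,r})T_n(f_{i,r})$ which form an a.c.s.\ for $\{A_n\}_n$ and satisfy $\sum_ia_{i,r}(x)f_{i,r}(\theta)\to\kappa$ in measure.
\end{definition}

\begin{theorem}[\cite{GS}]\label{axioms}
GLT sequences have the following properties.
\begin{enumerate}
\item If $\{A_n\}_n\GLT\kappa$, then $\{A_n\}_n\sim_\sigma\kappa$. The symbol is unique a.e.\ and is inherited by subsequences.
\item A sequence is GLT with symbol $0$ if and only if it is zero-distributed.
\item GLT sequences form a $*$-algebra, and the symbol map is a $*$-homomorphism.
\item If $\{A_{n,r}\}_n\GLT\kappa_r$ form an a.c.s.\ for $\{A_n\}_n$ and $\kappa_r\to\kappa$ in measure, then $\{A_n\}_n\GLT\kappa$.
\end{enumerate}
\end{theorem}

Let $\T^d=\R^d/\Z^d$. To match the convention for $T_n(f)$ we put
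$$e_k(x)=e^{-2\pi ik\cdot x},\qquad D=i\nabla,\qquad
\widehat\phi(\xi)=\int_{\R^d}\phi(x)e^{ix\cdot\xi}\,dx,$$
so that $b(D)e_k=b(2\pi k)e_k$. Replacing $\xi$ by $-\xi$ gives the usual pseudodifferential convention. We also write $e_k$ for multiplication by $e_k$. The space $H^t=H^t(\T^d)$ has norm $\|\Lambda^tu\|$, where $\Lambda=(1+|D|^2)^{1/2}$. For $E\subset\R^d$ and $R>0$ we use the projections
$$P_n^E=1_E(D/n),\qquad \Pi_R=1_{\{|\xi|\le R\}}(D).$$
An \emph{annulus} is a set $\{\delta\le|\xi|\le M\}$ with $0<\delta<M<\infty$.

The vectors $n^{-d/2}(e_k(j/n))_j$ with $2\pi k/n\in B$ form an orthonormal basis of $\mathbb{C}^{n^d}$. We identify each of them with the corresponding $e_k$. Every matrix of size $n^d$ then becomes an operator on $L^2(\T^d)$ satisfying $A_n=P_n^BA_nP_n^B$.

\section{A seminorm on sequences of operators}

For a sequence of Hilbert--Schmidt operators on $L^2(\T^d)$ put
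$$Q(X_n)=\limsup_{n\to\infty}n^{-d/2}\|X_n\|_2 .$$
This is the analogue of the seminorms in \cite{KRS,KS}, without the removal of a small-rank part. A function $g(x,\xi)=\sum_le_l(x)g_l(\xi)$ is \emph{elementary} if the sum is finite and each $g_l$ is Riemann integrable with compact support. Put $\Op_n(g)=\sum_le_l\,g_l(D/n)$. This sequence is bounded, and
\begin{equation}\label{riemann}
n^{-d}\|\Op_n(g)\|_2^2=n^{-d}\sum_{l,k}|g_l(2\pi k/n)|^2\longrightarrow\|g\|^2,
\end{equation}
where the last norm is that of $L^2(\mu)=L^2(\T^d\times\R^d,\mu)$.

\begin{definition}
Let $f\in L^2(\mu)$. We write $X_n\simeq f$ if there are elementary $g_r\to f$ in $L^2(\mu)$ with $Q(X_n-\Op_n(g_r))\to0$.
\end{definition}

By \eqref{riemann} and the triangle inequality, $X_n\simeq f$ is equivalent to
\begin{equation}\label{equiv}
n^{-d/2}\|X_n-\Op_n(g)\|_2\longrightarrow\|f-g\|\qquad\text{for every elementary }g .
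\end{equation}

\begin{lemma}\label{calculus}
The relation $\simeq$ is linear. If $X_n\simeq f$ and $Y_n\simeq g$, the following hold.
\begin{enumerate}
\item[(a)] $X_n^*\simeq\bar f$ and $n^{-d}\tr(Y_n^*X_n)\to\int f\bar g\,d\mu$. In particular $Q(X_n)=\|f\|$, and $f$ is unique.
\item[(b)] If $Z_{n,r}\simeq h_r$ and $Q(Z_n-Z_{n,r})\to0$, then $h_r$ converges in $L^2(\mu)$ to some $h$, and $Z_n\simeq h$.
\item[(c)] If $\|X_n\|\le C$, then $|f|\le C$ a.e., $X_nY_n\simeq fg$, and $Y_nX_n\simeq fg$.
\item[(d)] Let $E$ be a ball or an annulus, and let $X_n=P_n^EX_nP_n^E$ be bounded and self-adjoint. Then $F(X_n)P_n^E\simeq1_EF(f)$ and $n^{-d}\tr(F(X_n)P_n^E)\to\int1_EF(f)\,d\mu$ for every continuous $F$.
\item[(e)] $e_{-n\alpha}X_ne_{n\alpha}\simeq f(x,\xi+2\pi\alpha)$ for $\alpha\in\Z^d$. If $N(n)$ lies in the index set and $N(n)/n\to\lambda\in(0,\infty)$, then $X_{N(n)}\simeq f(x,\xi/\lambda)$ as a sequence in $n$.
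\end{enumerate}
\end{lemma}

\begin{proof}
We have $b(D/n)e_l=e_l\,b((D+2\pi l)/n)$. If $b$ is Riemann integrable with compact support, then
$$Q\big(b((D+2\pi l)/n)-b(D/n)\big)=0 .$$
Indeed, this is clear for continuous $b$, and the general case follows from \eqref{riemann}. Hence $\Op_n(h)^*\simeq\bar h$ and $\Op_n(h)\Op_n(h')\simeq hh'$ for elementary $h,h'$. Approximation and polarization give (a). In (b), the $h_r$ form a Cauchy sequence by (a), and the triangle inequality does the rest.

For (c), approximation of $X_n$ gives $X_n\Op_n(h)\simeq fh$ for every elementary $h$. Thus $\|fh\|\le C\|h\|$. By density and Fatou's lemma this holds for all $h\in L^2(\mu)$, so $|f|\le C$. Approximating $Y_n$ now gives $X_nY_n\simeq fg$, and adjoints give the other product. Part (d) follows from (a) and (c) for polynomials, and then from the Weierstrass theorem. Part (e) is immediate for $X_n=\Op_n(h)$ with $h$ continuous and elementary. Such $h$ are dense, so \eqref{equiv} gives the general case.
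\end{proof}

The next lemma connects this notion with GLT sequences. It is a form of the $L^2$ identifications in \cite{KRS,KS}.

\begin{lemma}\label{bridge}
A bounded matrix-sequence satisfies $\{A_n\}_n\GLT\kappa$ if and only if $A_n\simeq1_B\kappa$.
\end{lemma}

\begin{proof}
The differences $D_n(e_l)-e_lP_n^B$ and $T_n(e^{ij\cdot\theta})-e^{ij\cdot D/n}P_n^B$ are bounded and have rank $O(n^{d-1})$. So for each trigonometric polynomial $\tau(x,\theta)$ there is a bounded matrix-sequence with $\{C_n(\tau)\}_n\GLT\tau$ and $C_n(\tau)\simeq1_B\tau$. Under either hypothesis $\kappa$ is bounded and
$$Q(A_n-C_n(\tau))=\|1_B(\kappa-\tau)\| .$$
In the first case this follows from the singular value distribution of the bounded sequence $A_n-C_n(\tau)$, and in the second from Lemma \ref{calculus}(a). Let $\tau\to\kappa$ in $L^2$. Lemma \ref{calculus}(b) gives one implication. Chebyshev's inequality for singular values shows that convergence in $Q$ implies a.c.s.\ convergence, so Theorem \ref{axioms}(4) gives the other.
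\end{proof}

For a function $b$ on $\R^d$ define
$$J_n(b)e_k=\sum_{\alpha\in\Z^d}b(2\pi k/n+2\pi\alpha)\,e_{k+n\alpha}\qquad(2\pi k/n\in B),$$
and $J_n(b)e_k=0$ for the other $k$. Different columns of $J_n(b)$ involve disjoint sets of frequencies, so its norm is the largest norm of a column.

\begin{lemma}\label{fold}
If $X_n\simeq f$ and $b,b'$ are Riemann integrable with compact support, then
$$J_n(b')^*X_nJ_n(b)\simeq1_B(\theta)\sum_\alpha(fb\overline{b'})(x,\theta+2\pi\alpha).$$
\end{lemma}

\begin{proof}
We have the finite sum $J_n(b)=\sum_\alpha b_\alpha(D/n)e_{n\alpha}$, where $b_\alpha=b1_{B+2\pi\alpha}$. By Lemma \ref{calculus}(c),
$$\overline{b'_\beta}(D/n)X_nb_\alpha(D/n)\simeq fb_\alpha\overline{b'_\beta}.$$
For $\alpha\ne\beta$ the right side is zero, so these terms have seminorm zero, also after multiplication by unitaries. For $\alpha=\beta$ apply Lemma \ref{calculus}(e).
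\end{proof}

\section{GLT Operators}

\subsection{Schemes and principal symbols}

Fix $t,t'\in\R$ and a bounded operator $T:H^t\to H^{-t'}$.

\begin{definition}
A \emph{scheme} is a pair of compactly supported distributions $\phi\in H^t(\R^d)$ and $\psi\in H^{t'}(\R^d)$. Let $\phi_{n,j}$ be the periodization of $n^{d/2}\phi(nx-j)$, and define $\psi_{n,i}$ likewise. The matrices of $T$ in this scheme are
$$A_n=A_n(T)=\big[\langle T\phi_{n,j},\psi_{n,i}\rangle\big]_{i,j\in\{1,\dots,n\}^d}.$$
The scheme is \emph{consistent} if
\begin{equation}\label{SF}
\widehat\phi(0)=1,\qquad
\sum_{\alpha\ne0}|\alpha|^{2t}|\widehat\phi(\theta+2\pi\alpha)|^2=o(|\theta|^{2t})\quad(\theta\to0),
\end{equation}
and the same holds for $\psi$ with $t'$ in place of $t$.
\end{definition}

Computing the Fourier coefficients of $\phi_{n,j}$ gives
\begin{equation}\label{JTJ}
A_n=J_n(\widehat\psi)^*\,T\,J_n(\widehat\phi).
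\end{equation}
Since $x^\gamma\phi\in H^t(\R^d)$ for every multi-index $\gamma$, the Sobolev inequality on the cubes $B+2\pi\alpha$ gives
\begin{equation}\label{amalgam}
\sum_\alpha\ \sup_{\xi\in B+2\pi\alpha}(1+|\xi|)^{2t}\big(|\widehat\phi(\xi)|^2+|\nabla\widehat\phi(\xi)|^2\big)<\infty .
\end{equation}

Condition \eqref{SF} is of Strang--Fix type; see \cite{BDR}. For $t<0$ it only asks that $\widehat\phi(0)=1$. In particular the Dirac mass qualifies when $t<-d/2$, which includes collocation and sampled kernels. The tensor-product B-spline of degree $q$, with
$$\widehat\phi(\xi)=\prod_{j=1}^d\Big(\frac{e^{i\xi_j}-1}{i\xi_j}\Big)^{q+1},$$
qualifies for all $t<q+\frac12$, because the sum in \eqref{SF} is then $O(|\theta|^{2q+2})$.

\begin{definition}
Positive numbers $c_n$ form an \emph{admissible normalization} if for each $\delta>0$ there is $C_\delta$ such that, for all $n$,
\begin{equation}\label{adm}
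|\langle Tu,v\rangle|\le C_\delta\,c_n\,\big\||D/n|^tu\big\|\,\big\||D/n|^{t'}v\big\|
\end{equation}
whenever $u\in H^t$ and $v\in H^{t'}$ involve only frequencies $|2\pi k|\ge\delta n$.
\end{definition}

The \emph{standard normalization} $c_n=n^{t+t'}$ is always admissible. Other choices allow logarithmic factors, or an order that is not known in advance.

\begin{definition}
The operator $T$ is a \emph{GLT operator with principal symbol $p$}, relative to an admissible normalization $c_n$, if
$$c_n^{-1}P_n^ETP_n^E\simeq1_E(\xi)\,p(x,\xi)\qquad\text{for every annulus }E.$$
\end{definition}

This definition involves no scheme. We borrow the name from \cite{KS}, although the Hilbert space and the truncations are different. Lemma \ref{calculus}(c), applied to $c_n^{-1}|D/n|^{-t'}P_n^ETP_n^E|D/n|^{-t}$, shows that
\begin{equation}\label{pbound}
|p(x,\xi)|\le C_\delta|\xi|^{t+t'}\qquad(|\xi|\ge\delta).
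\end{equation}

\begin{example}\label{classical}
A classical pseudodifferential operator of order $m=t+t'$ equals $\sum_le_l\,p_l(D)$ modulo an operator of order $m-1$. Here the $p_l$ are the Fourier coefficients in $x$ of its principal symbol, and they decay rapidly in $l$. By Lemma \ref{calculus}(b), it is a GLT operator for the standard normalization, with its usual principal symbol.
\end{example}

Homogeneity was not included in the definition because it is automatic. The proof is the convergence-of-types argument familiar from \cite{Lamperti}.

\begin{theorem}\label{homog}
Let $T$ have a principal symbol $p$, not a.e.\ zero, relative to $c_n$. Then there are a real number $m\le t+t'$ and $\sigma\in L^\infty(\T^d\times S^{d-1})$ such that
$$\lim_{n\to\infty}\frac{c_{\lfloor\lambda n\rfloor}}{c_n}=\lambda^m\quad(\lambda>0),
\qquad p(x,\xi)=|\xi|^m\sigma(x,\xi/|\xi|)\quad\text{a.e.}$$
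\end{theorem}

\begin{proof}
Let $N=\lfloor\lambda n\rfloor$, and let $E$ be an annulus. Apply Lemma \ref{calculus}(e) on a larger annulus, and multiply on both sides by $P_n^E$. This gives $c_N^{-1}P_n^ETP_n^E\simeq1_E\,p(x,\xi/\lambda)$. For large $E$, both this function and $1_Ep$ are nonzero. Comparing Hilbert--Schmidt norms shows that $c_N/c_n$ has a limit $g(\lambda)\in(0,\infty)$, and then
$$p(x,\xi)=g(\lambda)\,p(x,\xi/\lambda)\quad\text{a.e.}$$
Thus $g$ is multiplicative. It is continuous because dilations act continuously on $L^2_{\rm loc}$. So $g(\lambda)=\lambda^m$ for some real $m$. By Fubini's theorem, $|\xi|^{-m}p$ is a.e.\ a function of $(x,\xi/|\xi|)$. By \eqref{pbound} this function is bounded and $m\le t+t'$.
\end{proof}

We next pass from the operator to its matrices.

\begin{theorem}\label{direct}
Suppose that $T$ has principal symbol $p$ relative to $c_n$ along an infinite subset of $\N$. Then, along that subset, every scheme satisfies $\{c_n^{-1}A_n\}_n\GLT\kappa$, with $\kappa$ given by \eqref{intro}.
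\end{theorem}

\begin{proof}
The series \eqref{intro} converges absolutely a.e.\ by \eqref{amalgam}, \eqref{pbound} and the Cauchy--Schwarz inequality. Let $F=\{|\xi|\ge\delta\}$ and $E=\{\delta\le|\xi|\le M\}$. Replacing $\widehat\phi,\widehat\psi$ in \eqref{JTJ} by $1_F\widehat\phi,1_F\widehat\psi$ changes $A_n$ by a matrix of rank at most $C(\delta n+1)^d$.

By \eqref{amalgam}, the sequence $|D/n|^tJ_n(1_F\widehat\phi)$ is bounded, and
$$\sup_n\big\||D/n|^tJ_n(1_{F\setminus E}\widehat\phi)\big\|\longrightarrow0\qquad(M\to\infty).$$
The same holds for $\psi$ and $t'$. By \eqref{adm} we can therefore choose $M=M(\delta)\ge1/\delta$ so that replacing $F$ by $E$ changes the normalized matrix by at most $\delta$ in norm. The resulting sequence
$$J_n(1_E\widehat\psi)^*\,\big(c_n^{-1}P_n^ETP_n^E\big)\,J_n(1_E\widehat\phi)$$
is bounded. By Lemmas \ref{fold} and \ref{bridge} it is GLT, and its symbol is \eqref{intro} with $1_Ep$ in place of $p$. Let $\delta\to0$ and apply Theorem \ref{axioms}(4).
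\end{proof}

\subsection{The converse theorem}

The following is the main result. The idea of the proof is that a mesh $L$ times finer resolves frequencies of size $n$ almost exactly. For fixed $L$ these frequencies still make up a positive fraction of the dimension, so the GLT symbol controls them.

\begin{theorem}\label{converse}
Let $T:H^t\to H^{-t'}$ be bounded and let $c_n$ be admissible. Suppose that
$$\{c_n^{-1}A_n\}_{n\in\N}\GLT\kappa$$
for one consistent scheme. If $c_n$ is not the standard normalization, assume also that $\kappa$ is not a.e.\ zero. Then there is a real number $m\le t+t'$ such that the following hold.
\begin{enumerate}
\item $c_{\lfloor\lambda n\rfloor}/c_n\to\lambda^m$ for all $\lambda>0$.
\item $T$ is a GLT operator. Its principal symbol is homogeneous of degree $m$, is bounded on $|\xi|=1$, and is given by
\begin{equation}\label{germ}
p(x,\xi)=\lim_{L\to\infty}L^m\kappa(x,\xi/L),
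\end{equation}
where $L\in\N$ and the limit holds in $L^2(\T^d\times E)$ for every annulus $E$.
\item For every scheme, consistent or not, the normalized matrices of $T$ form a GLT sequence with symbol \eqref{intro}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. For each $L\in\N$, the ratios $r_n(L)=c_{Ln}/c_n$ are bounded in $n$.}
This is clear for the standard normalization. Otherwise choose $\delta\in(0,\pi)$ such that $1_F\kappa\ne0$, where $F=B\cap\{|\theta|\ge\delta\}$. The columns of $J_{Ln}(\widehat\phi)P_{Ln}^F$ and $J_{Ln}(\widehat\psi)P_{Ln}^F$ involve only frequencies at least $\delta n$. So \eqref{amalgam} and \eqref{adm} give
$$\|P_{Ln}^FA_{Ln}P_{Ln}^F\|\le C(L)\,c_n .$$
By Lemma \ref{bridge}, $\{P_N^F\}_N\GLT1_F$. Hence $\{c_N^{-1}P_N^FA_NP_N^F\}_N\GLT1_F\kappa\ne0$, and the norms of these matrices are bounded below for large $N$. Taking $N=Ln$ proves the claim.

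\emph{Step 2. For each annulus $E$ there are $\varepsilon_L\to0$ such that, for all $n$ and all large $L$,}
\begin{equation}\label{resolve}
\|P_n^E(A_{Ln}-T)P_n^E\|\le\varepsilon_L\,c_n .
\end{equation}
Take $L$ so large that $E/L\subset B$, and note that $P_n^E=P_{Ln}^{E/L}$. For $\xi=2\pi k/n\in E$,
\begin{align*}
\big\||D/n|^t\big(J_{Ln}(\widehat\phi)e_k-e_k\big)\big\|^2
={}&|\xi|^{2t}\,|\widehat\phi(\xi/L)-1|^2\\
&+L^{2t}\sum_{\alpha\ne0}|\xi/L+2\pi\alpha|^{2t}\,|\widehat\phi(\xi/L+2\pi\alpha)|^2 .
\end{align*}
By \eqref{SF}, the right side tends to zero uniformly on $E$. The vectors on the left are orthogonal for different $k$. Therefore
$$\sup_n\big\||D/n|^t\big(J_{Ln}(\widehat\phi)-I\big)P_n^E\big\|\longrightarrow0\qquad(L\to\infty),$$
and likewise for $\psi$ and $t'$. All frequencies involved are at least $\delta n$, where $\delta$ is the inner radius of $E$. Now \eqref{resolve} follows from \eqref{JTJ} and \eqref{adm}.

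\emph{Step 3. A principal symbol exists along subsequences.}
By Step 1 and a diagonal argument, every infinite subset of $\N$ has an infinite subset $\mathcal N$ along which $r_n(L)\to r(L)\in[0,\infty)$ for all $L$. Fix $E$ and a large $L$. The matrices
$$X_{n,L}=c_n^{-1}P_n^EA_{Ln}P_n^E
=r_n(L)\,P_{Ln}^{E/L}\big(c_{Ln}^{-1}A_{Ln}\big)P_{Ln}^{E/L},\qquad n\in\mathcal N,$$
have size $(Ln)^d$ and form a GLT sequence with symbol $r(L)1_{E/L}\kappa$. They are bounded, by \eqref{resolve} and \eqref{adm}. Lemmas \ref{bridge} and \ref{calculus}(e) therefore give
$$X_{n,L}\simeq r(L)\,1_E(\xi)\,\kappa(x,\xi/L)$$
as a sequence in $n$. The rank of $P_n^E$ is $O(n^d)$, independently of $L$. So \eqref{resolve} gives
$$Q\big(X_{n,L}-c_n^{-1}P_n^ETP_n^E\big)\le C\varepsilon_L .$$
By Lemma \ref{calculus}(b), $T$ has along $\mathcal N$ the principal symbol
\begin{equation}\label{sub}
p=\lim_{L\to\infty}r(L)\,\kappa(x,\xi/L),
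\end{equation}
with convergence in $L^2$ over every annulus.

\emph{Step 4. The symbol does not depend on $\mathcal N$.}
For the standard normalization this is clear, since $r(L)=L^{t+t'}$. Otherwise let $\tilde p$ and $\tilde r(L)$ come from a second subset. By Theorem \ref{direct}, inserting either $p$ or $\tilde p$ in \eqref{intro} gives $\kappa$. Thus both are nonzero on some annulus $E$. By \eqref{sub},
$$\tilde r(L)/r(L)\longrightarrow\gamma=\|1_E\tilde p\|/\|1_Ep\|,$$
and hence $\tilde p=\gamma p$ on every annulus. Then \eqref{intro} gives $\kappa=\gamma\kappa$, so $\gamma=1$.

Every subsequence thus has a further subsequence with the same principal symbol $p$. By \eqref{equiv}, $T$ has principal symbol $p$ along $\N$. Theorem \ref{homog} gives assertion 1 and homogeneity; if $p=0$, the normalization is standard and we take $m=t+t'$. In particular $r(L)=L^m$, so \eqref{sub} is \eqref{germ}. Assertion 3 is Theorem \ref{direct}.
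\end{proof}

\begin{remark}
For a finite element space with several generators, assertion 3 applies to each pair of generators and gives the entries of the block symbol. Conversely, suppose that all pairs give GLT sequences. Then so do finite combinations of integer translates of the generators, since a translation multiplies $A_n$ by a cyclic shift. With the standard normalization, one consistent combination is enough to apply the theorem.
\end{remark}

For positive operators and B-splines, admissibility follows from a bound on the matrices alone. Theorem \ref{converse} then shows that the operator has a definite order.

\begin{theorem}\label{positive}
Let $\phi=\psi$ be the B-spline of degree $q$, and let $0\le s<t<q+\frac12$. Let $T:H^s\to H^{-s}$ be bounded and positive semidefinite. Suppose that, for some positive numbers $c_n$, the sequence $\{c_n^{-1}A_n\}_{n\in\N}$ is bounded and is GLT with a nonzero symbol. Then $c_n$ is admissible for $T:H^t\to H^{-t}$, and the conclusions of Theorem \ref{converse} hold with $t'=t$.
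\end{theorem}

\begin{proof}
We have $\widehat\phi(\xi)=b(\xi)\widehat\phi(\xi/2)$, where $b(\xi)=\prod_j((1+e^{i\xi_j/2})/2)^{q+1}$ is $4\pi$-periodic. Hence
$$A_n=J_n(1_{2B}b)^*A_{2n}J_n(1_{2B}b).$$
Lemmas \ref{bridge}, \ref{calculus}(e) and \ref{fold} show that $c_{2n}^{-1}A_n\simeq f$ for some $f$. Also $c_n^{-1}A_n\simeq1_B\kappa\ne0$. Comparing norms, $c_n/c_{2n}$ has a finite limit $\gamma$.

By \eqref{amalgam}, $\|\Lambda^sJ_n(\widehat\phi)\|\le Cn^s$. Since $\kappa\ne0$, it follows that $c_n\le C\|A_n\|\le Cn^{2s}$ for large $n$. This forces $\gamma\ge4^{-s}$. Fixing $s_1\in(s,t)$, we obtain
$$c_{2^jn}\le C4^{js_1}c_n\qquad\text{for all }j\ge0,\ n\ge1 .$$

Let $R_N$ be the $L^2$ projection onto the periodic splines of mesh $1/N$. These spaces are nested under doubling, the $\phi_{N,j}$ are Riesz bases uniformly in $N$, and Jackson's inequality $\|u-R_Nu\|\le C\||D/N|^tu\|$ holds. We use the standard multilevel decomposition \cite{Oswald}. Let $u\in H^t$ involve only frequencies at least $\delta n$, and put $u_0=R_nu$ and $u_j=(R_{2^jn}-R_{2^{j-1}n})u$. Then
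$$\|u_j\|\le C_\delta2^{-jt}\big\||D/n|^tu\big\|,\qquad\|\Lambda^su_j\|\le C(2^jn)^s\|u_j\|,$$
so $u=\sum_ju_j$ in $H^s$. Positivity and the bound on the matrices give
$$\langle Tu,u\rangle^{1/2}\le\sum_j\langle Tu_j,u_j\rangle^{1/2}
\le C\sum_jc_{2^jn}^{1/2}\|u_j\|\le C_\delta'\,c_n^{1/2}\big\||D/n|^tu\big\| .$$
The Cauchy--Schwarz inequality for the form of $T$ gives \eqref{adm}.
\end{proof}

The next three examples, all with $d=1$, show that consistency, the use of all meshes, and admissibility cannot simply be omitted from Theorem \ref{converse}.

\begin{example}
Let $t=t'=0$, $c_n=1$ and $Tu(x)=u(-x)$. For the inconsistent scheme $\phi=\psi=2\cdot1_{[0,1/2]}$ we have $A_n=0$. For $\phi=\psi=1_{[0,1]}$, the matrix $A_n$ is the permutation $j\mapsto-j-1\pmod n$. Then $A_n^2=I$, and $A_nD_n(a)A_n$ has symbol $a(1-x)$. This is impossible for a GLT sequence $\{A_n\}_n$, since symbols commute.
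\end{example}

\begin{example}
Let $t=t'=0$, $c_n=1$ and $T=b(D)$, where $b(\xi)=2+\sin(2\pi\log_2|\xi|)$ and $b(0)=2$. For $n=2^j$ we have $T=b(D/n)$. By Theorem \ref{direct}, every scheme gives a GLT sequence along the dyadic meshes. The principal symbol $b$ is not homogeneous, so no consistent scheme gives a GLT sequence along $\N$.
\end{example}

\begin{example}
Let $t=t'=-1$ and $c_n=n^{-12}$. For $N=2,4,8,\dots$ and $1\le i\le N$, let $h_{N,i}$ be the hat function on $\T$ with height $1$, centre $(i+\sqrt2)/N$ and half-width $N^{-6}$. Since $\|\Lambda h_{N,i}\|^2=O(N^6)$, the operator
$$T=\Lambda^{-12}+\sum_NN^{-8}\sum_{i=1}^N\langle\,\cdot\,,h_{N,i}\rangle h_{N,i}$$
is bounded from $H^{-1}$ to $H^1$. We have $\operatorname{dist}(n\sqrt2,\Z)\ge1/(4n)$, so $h_{N,i}$ vanishes on $\Z/n$ unless $N^5<4n^2$. For $\phi=\psi=\delta_0$ the double sum therefore contributes rank $O(n^{2/5})$, and
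$$\{c_n^{-1}A_n\}_n\GLT\sum_\alpha|\theta+2\pi\alpha|^{-12}.$$
For $\phi=\psi=\delta_{\sqrt2}$ we have $c_N^{-1}A_N\ge N^3I$, so the sequence is not GLT. Both schemes are consistent.
\end{example}

\subsection{Domains and geometry maps}

Let $\Omega\subset\R^d$ be open, let $T:H^t_{\rm comp}(\Omega)\to H^{-t'}_{\rm loc}(\Omega)$ be linear and continuous, and put $m=t+t'$. A \emph{geometry map} is a $C^\infty$ diffeomorphism $G:\Omega_G\to\Omega$, where $\Omega_G\subset(0,1)^d$ is open and its boundary has measure zero. Define $T^G$ by
$$\langle T^Gu,v\rangle=\langle T(u\circ G^{-1}),v\circ G^{-1}\rangle .$$
Let $A_n^G$ have the entry $\langle T^G\phi_{n,j},\psi_{n,i}\rangle$ when both functions are supported in $\Omega_G$, and zero otherwise. Only $o(n^d)$ basis functions meet the boundary, so their treatment does not affect the GLT property.

\begin{theorem}\label{domains}
Suppose that $\{n^{-m}A_n^G\}_{n\in\N}$ is a GLT sequence for one geometry map and one consistent scheme. Then there is a locally bounded measurable function $p$ on $\Omega\times(\R^d\setminus\{0\})$, homogeneous of degree $m$ in $\xi$, such that for every geometry map and every scheme
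$$\{n^{-m}A_n^G\}_n\GLT1_{\Omega_G}(x)\,|\det G'(x)|\sum_{\alpha\in\Z^d}
p\big(G(x),G'(x)^{-\mathsf T}(\theta+2\pi\alpha)\big)\,
\big(\widehat\phi\,\overline{\widehat\psi}\big)(\theta+2\pi\alpha).$$
\end{theorem}

\begin{proof}
\emph{Localization.} For real $\chi\in C_c^\infty(\Omega_G)$, the operator $\chi T^G\chi$ is bounded from $H^t$ to $H^{-t'}$ on the torus. We claim that, for every scheme,
\begin{equation}\label{local}
n^{-m}\big(A_n(\chi T^G\chi)-D_n(\chi)A_n^GD_n(\chi)\big)\quad\text{is zero-distributed.}
\end{equation}
Let $\chi_1\in C_c^\infty(\Omega_G)$ be real and equal to $1$ near $\supp\chi$, and put $T_1=\chi_1T^G\chi_1$. For large $n$ the two matrices in \eqref{local} are
$$\big(\chi J_n(\widehat\psi)\big)^*T_1\,\chi J_n(\widehat\phi)\qquad\text{and}\qquad
\big(J_n(\widehat\psi)D_n(\chi)\big)^*T_1\,J_n(\widehat\phi)D_n(\chi).$$
The $k$-th column of $e_lJ_n(\widehat\phi)-J_n(\widehat\phi)D_n(e_l)$ is
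$$\sum_{k'\equiv k+l\ ({\rm mod}\ n)}\big(\widehat\phi(2\pi(k'-l)/n)-\widehat\phi(2\pi k'/n)\big)e_{k'} .$$
These columns have disjoint frequencies. Write each difference as an integral of $\nabla\widehat\phi$ and use \eqref{amalgam}. After applying $(1+|D/n|)^t$, every column has norm at most $C(1+|l|)^{|t|+1}/n$. Summing over the Fourier series of $\chi$ gives
$$\big\|(1+|D/n|)^t\big(\chi J_n(\widehat\phi)-J_n(\widehat\phi)D_n(\chi)\big)\big\|=O(1/n).$$
Also $(1+|D/n|)^tJ_n(\widehat\phi)$ is bounded, and both statements hold for $\psi$ and $t'$. Removing the frequencies below $\delta n$ on both sides of $T_1$ changes the matrix in \eqref{local} by rank at most $C(\delta n+1)^d$. By \eqref{adm}, what remains has norm $O(1/n)$ for fixed $\delta$. This proves \eqref{local}.

Say that $T^G$ has \emph{local symbol} $p^G$ if every $\chi T^G\chi$ has principal symbol $\chi^2p^G$. For the map and scheme in the hypothesis, \eqref{local} and Theorem \ref{converse} provide a local symbol, given by \eqref{germ}. Conversely, suppose that $T^G$ has a local symbol. Then \eqref{local} and Theorem \ref{direct} give the GLT symbol of $n^{-m}D_n(\chi)A_n^GD_n(\chi)$ for every scheme. As the sets $\{\chi=1\}$ exhaust $\Omega_G$, these sequences form an a.c.s.\ for $n^{-m}A_n^G$, because $\partial\Omega_G$ is null. So $n^{-m}A_n^G$ has the symbol \eqref{intro} with $1_{\Omega_G}p^G$ in place of $p$.

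\emph{Change of geometry.} Let $G$ be the map in the hypothesis, let $\tilde G$ be another one, and put $\Gamma=G^{-1}\circ\tilde G$. For real $\chi\in C_c^\infty(\Omega_{\tilde G})$ let $Uu=(\chi u)\circ\Gamma^{-1}$. This operator is bounded on every Sobolev space. We have $\chi T^{\tilde G}\chi=U^*T_1U$, where now $\chi_1=1$ near $\Gamma(\supp\chi)$. The operator $T_1$ has principal symbol $p_1=\chi_1^2p^G$.

Let $R$ be a classical pseudodifferential operator of order $m$ with principal symbol $r$. By the change of variables theorem \cite[Section 18.1]{Hormander}, $U^*RU$ is classical with principal symbol
$$r^\Gamma(x,\xi)=\chi(x)^2\,|\det\Gamma'(x)|\,r\big(\Gamma(x),\Gamma'(x)^{-\mathsf T}\xi\big).$$
Integration by parts shows that $\langle Ue_k,e_l\rangle$ decays faster than any power of $|k|+|l|$ outside a region $C^{-1}|k|\le|l|\le C|k|$. So for each annulus $E$ there is an annulus $E'$, independent of $R$, such that $(I-P_n^{E'})UP_n^E$ decays faster than any power of $n$ as a map from $L^2$ to any Sobolev space. With Example \ref{classical}, this gives
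$$Q\big(n^{-m}P_n^EU^*(T_1-R)UP_n^E\big)\le\|U\|^2\,\|1_{E'}(p_1-r)\| .$$
Let $r\to p_1$ in $L^2(\T^d\times S^{d-1})$. By Lemma \ref{calculus}(b), $U^*T_1U$ has principal symbol $p_1^\Gamma$. Define
$$p(G(x),\eta)=|\det G'(x)|^{-1}\,p^G\big(x,G'(x)^{\mathsf T}\eta\big).$$
By the chain rule, $T^{\tilde G}$ has local symbol $|\det\tilde G'|\,p(\tilde G,(\tilde G')^{-\mathsf T}\xi)$. The first part of the proof now gives the formula.
\end{proof}

\section{Spectrum of GLT Operators}

In this section we work on the torus with the standard normalization. By Lemma \ref{calculus}(c), $T$ has principal symbol $|\xi|^{t+t'}\sigma$ if and only if the bounded operator $S=\Lambda^{-t'}T\Lambda^{-t}$ on $L^2$ has principal symbol $\sigma$. Functions on $\T^d\times S^{d-1}$ are regarded as homogeneous of degree zero in $\xi$.

\subsection{Tight operators}

The principal symbol records how $S$ couples frequencies of comparable size. The following condition controls the rest of $S$. It is related to the F\o lner-type conditions for finite sections in \cite{Arveson}.

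\begin{definition}
A bounded operator $S$ on $L^2(\T^d)$ is \emph{tight} if
$$\lim_{M\to\infty}Q\big((I-\Pi_{Mn})S\Pi_n\big)=0 .$$
We denote by $\mathcal G$ the set of bounded GLT operators $S$ on $L^2(\T^d)$ such that $S$ and $S^*$ are tight.
\end{definition}

Call a bounded sequence $X_n$ a \emph{multiplier with symbol} $f\in L^\infty$ if $X_nY_n\simeq fg$ whenever $Y_n\simeq g$. Then $\|f\|_\infty\le\sup_n\|X_n\|$. Multipliers form a unital algebra, on which the symbol is multiplicative. This algebra is closed in the norm $\sup_n\|X_n\|$, by Lemma \ref{calculus}(b).

\begin{lemma}\label{tight}
For a bounded operator $S$ the following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is tight and has principal symbol $\sigma$.
\item[(ii)] $S\Pi_{Kn}\simeq1_{\{|\xi|\le K\}}\sigma$ for all $K\in\N$.
\item[(iii)] The constant sequence $S$ is a multiplier with symbol $\sigma$.
\end{enumerate}
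\end{lemma}

\begin{proof}
Assume (i), and let $E=\{\delta\le|\xi|\le M\}$. As $\delta\to0$ and $M\to\infty$, the sequence $P_n^ESP_n^E\Pi_{Kn}$ tends to $S\Pi_{Kn}$ in $Q$. Here the low frequencies contribute $O(\delta^{d/2})$, and the high frequencies are controlled by tightness along $K\N$. This gives (ii).

If $g$ is elementary, then $\Op_n(g)=\Pi_{Kn}\Op_n(g)$ for some $K$. So (ii) and Lemma \ref{calculus}(c) give $|\sigma|\le\|S\|$ and $S\Op_n(g)\simeq\sigma g$. Approximation gives (iii). Finally, (iii) gives $P_n^ESP_n^E\simeq1_E\sigma$, and $(I-\Pi_{Mn})S\Pi_n\simeq0$ for $M\ge1$.
\end{proof}

The next theorem shows in particular that every bounded measurable symbol occurs. For the $C^*$-algebra generated by multiplications and homogeneous Fourier multipliers, whose symbols lie in a $C^*$-tensor product, see \cite{MSZ}.

\begin{theorem}\label{algebra}
The set $\mathcal G$ is a unital $C^*$-algebra, and the principal symbol is a $*$-homomorphism of $\mathcal G$ onto $L^\infty(\T^d\times S^{d-1})$. The algebra contains the compact operators, the multiplications by functions in $L^\infty(\T^d)$, and the operators $b(D/|D|)$ with $b\in C(S^{d-1})$, taken to be zero on constants.
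\end{theorem}

\begin{proof}
The algebraic assertions follow from Lemma \ref{tight}(iii) and Lemma \ref{calculus}(a). The listed operators satisfy Lemma \ref{tight}(ii). For multiplication by $a$, use $\|(a-\tau)\Pi_R\|_2^2=\|a-\tau\|_{L^2}^2\rank\Pi_R$ with trigonometric polynomials $\tau$.

To prove surjectivity, let $|\sigma|\le1$. Choose finite sums $\tau_j=\sum_le_l(x)b_{j,l}(\xi/|\xi|)$, with continuous $b_{j,l}$, such that $|\tau_j|\le1$ and $\|1_{\{|\xi|\le1\}}(\tau_j-\sigma)\|<2^{-j-1}$. Some $X_j\in\mathcal G$ has symbol $\tau_j$. So does the contraction $S_j=X_jF(X_j^*X_j)$, where $F(y)=\max(1,y)^{-1/2}$. By Lemma \ref{tight}(ii) we can choose integers $R_j$ with $R_{j+1}\ge2R_j$ such that
$$\|(S_j-S_i)\Pi_R\|_2\le2^{-i}R^{d/2}\qquad\text{for }i\le j\text{ and all integers }R\ge R_j,$$
and such that the same holds for the adjoints. Put $\Delta_j=\Pi_{R_{j+1}}-\Pi_{R_j}$ and $S=\sum_j\Delta_jS_j\Delta_j$. This is a contraction.

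Fix $i$. Let $j\ge i$, let $R\ge R_j$ be an integer, and put $\rho_j=\min(R,R_{j+1})$. Then $\Delta_j\Pi_R=\Pi_{\rho_j}-\Pi_{R_j}$, and so
$$\|(S-S_i)\Delta_j\Pi_R\|_2\le2^{-i}\rho_j^{d/2}+\|[S_i,\Pi_{R_j}]\|_2+\|[S_i,\Pi_{\rho_j}]\|_2 .$$
Both $S_i\Pi_n$ and $\Pi_nS_i$ are $\simeq1_{\{|\xi|\le1\}}\tau_i$, so $\|[S_i,\Pi_n]\|_2=o(n^{d/2})$. Sum over $j$, using the geometric growth of $R_j$. The remaining piece $(S-S_i)\Pi_{R_i}$ is a fixed operator of finite rank. We get $Q((S-S_i)\Pi_{Kn})\le CK^{d/2}2^{-i}$, and the same for the adjoints. By Lemmas \ref{calculus}(b) and \ref{tight}, $S\in\mathcal G$ and its symbol is $\sigma$.
\end{proof}

\begin{corollary}\label{range}
Fix a consistent scheme. A function $\kappa$ is the GLT symbol of $\{n^{-t-t'}A_n(T)\}_{n\in\N}$ for some bounded $T:H^t\to H^{-t'}$ if and only if it has the form \eqref{intro} with $p=|\xi|^{t+t'}\sigma$ and $\sigma\in L^\infty(\T^d\times S^{d-1})$.
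\end{corollary}

\begin{proof}
Combine Theorems \ref{direct}, \ref{converse} and \ref{algebra}, with $T=\Lambda^{t'}S\Lambda^t$.
\end{proof}

\subsection{Weyl's law}

By Theorem \ref{converse}, the existence of $p$ in the next two theorems is equivalent to the GLT property for one consistent scheme, and $p$ is then given by \eqref{germ}. Put $\Lambda_n=\Lambda/n$.

\begin{theorem}\label{negative}
Let $s>0$, and let $T:H^{-s}\to H^s$ be a GLT operator with principal symbol $p$. Then its singular values as an operator on $L^2(\T^d)$ satisfy
$$\lim_{\varepsilon\to0}\varepsilon^{d/(2s)}\,\#\{j:s_j(T)>\varepsilon\}=\mu\{|p|>1\}.$$
\end{theorem}

\begin{proof}
Let $E=\{\delta\le|\xi|\le\delta^{-2}\}$ and $X_n=n^{2s}P_n^ETP_n^E$. Since $n^{2s}T=\Lambda_n^{-s}S\Lambda_n^{-s}$, the difference $n^{2s}T-X_n$ is the sum of an operator of rank at most $C(\delta n+1)^d$ and an operator of norm at most $C\delta^s$.

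For $\tau>0$, homogeneity shows that $\{|p|=\tau\}$ is null and that $\mu\{|p|>\tau\}$ is finite and continuous in $\tau$. Lemma \ref{calculus}(d), applied to $X_n^*X_n$, gives
$$n^{-d}\#\{j:s_j(X_n)>\tau\}\longrightarrow\mu\{1_E|p|>\tau\}.$$
Apply the perturbation inequalities for singular values and let $\delta\to0$. This proves the formula along $\varepsilon=n^{-2s}$. Monotonicity of the counting function gives the full limit.
\end{proof}

For positive order, an additional condition is necessary.

\begin{theorem}\label{weyl}
Let $s>0$, and let $T:H^s\to H^{-s}$ be a Hermitian GLT operator with principal symbol $p$. Assume that $\langle Tu,u\rangle\ge c\|\Lambda^su\|^2$ for some $c>0$. Let $N(\lambda)$ be the number of eigenvalues below $\lambda$ of the associated self-adjoint operator on $L^2(\T^d)$, and put $W=\mu\{p<1\}$. Then
$$\liminf_{\lambda\to\infty}\lambda^{-d/(2s)}N(\lambda)\ge W,$$
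and the following are equivalent.
\begin{enumerate}
\item[(a)] $N(\lambda)\sim W\lambda^{d/(2s)}$ as $\lambda\to\infty$.
\item[(b)] $S=\Lambda^{-s}T\Lambda^{-s}$ is tight, that is, $S\in\mathcal G$.
\item[(c)] $T^{-1}:H^{-s}\to H^s$ is a GLT operator with principal symbol $1/p$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $c\le S\le\|S\|$. Lemma \ref{calculus}(a) and (c), applied to the compressions of $S-(c+\|S\|)/2$, give $c|\xi|^{2s}\le p\le\|S\|\,|\xi|^{2s}$. Choose an integer $K$ such that $p\ge2$ for $|\xi|\ge K$ and $p\le1$ for $|\xi|\le1/K$. Put
$$\mathcal T_n=n^{-2s}T=\Lambda_n^sS\Lambda_n^s,\qquad Z_n=\Pi_{Kn}\mathcal T_n\Pi_{Kn}.$$
Since $S$ is bounded, letting the inner radius of the annulus tend to zero gives $\Pi_{Kn}S\Pi_{Kn}\simeq1_{\{|\xi|\le K\}}|\xi|^{-2s}p$. Hence $Z_n$ is bounded and $Z_n\simeq1_{\{|\xi|\le K\}}p$. By Lemma \ref{calculus}(d), $Z_n$ has $(W+o(1))n^d$ eigenvalues below $1$ on the range of $\Pi_{Kn}$. The min-max principle and monotonicity of $N$ give the lower bound.

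If (b) holds, then $S^{-1}\in\mathcal G$ with the reciprocal symbol, by Theorem \ref{algebra}. This is (c). Theorem \ref{negative} shows that (c) implies (a).

Assume (a). We show that coupling to high frequencies would give trial functions of lower energy than (a) allows, in the manner of a corrector in homogenization. By (a) and homogeneity,
\begin{equation}\label{riesz}
n^{-d}\tr(1-\mathcal T_n)_+=\int_0^1n^{-d}N(\tau n^{2s})\,d\tau\longrightarrow
w:=\int(1-p)_+\,d\mu .
\end{equation}
Let $0<\eta<1$. Choose a continuous $F$ with $0\le F\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[1+\eta,\infty)$. For $M\ge K$ and $\beta=1/\|S\|$, define the finite-rank operators
$$X_n=F(Z_n)\Pi_{Kn},\qquad U_n=\Lambda_n^sX_n,\qquad
V_n=(I-\Pi_{Mn})SU_n,\qquad Y_n=X_n-\beta\Lambda_n^{-s}V_n .$$
Below, the constants $C$ do not depend on $n$, $M$ or $\eta$. The two terms of $Y_n$ have orthogonal ranges, so
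$$X_n^*X_n\le Y_n^*Y_n\le1+CM^{-2s}.$$
The range of $Y_n$ lies in $H^s$. Since $V_n^*SU_n=V_n^*V_n$,
$$\tr(Y_n^*\mathcal T_nY_n)=\tr\big((U_n-\beta V_n)^*S(U_n-\beta V_n)\big)
\le\tr(X_n^*\mathcal T_nX_n)-\beta\|V_n\|_2^2 .$$
Consequently
$$\tr\big(X_n^*(1-\mathcal T_n)X_n\big)+\beta\|V_n\|_2^2
\le\tr\big(Y_n^*(1-\mathcal T_n)Y_n\big)\le(1+CM^{-2s})\tr(1-\mathcal T_n)_+ .$$
After division by $n^d$, the first term tends to $\int F(p)^2(1-p)\,d\mu\ge w-C\eta$. With \eqref{riesz} this gives
$$Q(V_n)^2\le C(M^{-2s}+\eta).$$

Let $E=\{\delta\le|\xi|\le1/K\}$. On $E$ we have $F(p)=1$, so $U_n|D/n|^{-s}P_n^E\simeq1_E$. This sequence therefore differs from $P_n^E$ by a sequence of seminorm zero, and
$$Q\big((I-\Pi_{Mn})SP_n^E\big)\le\delta^{-s}Q(V_n).$$
The left side does not depend on $\eta$. Letting $\eta\to0$ and adding the frequencies below $\delta n$, we obtain
$$Q\big((I-\Pi_{Mn})S\Pi_{n/K}\big)\le C(\delta M)^{-s}+C\delta^{d/2}.$$
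Take $\delta=M^{-1/2}$, restrict $n$ to multiples of $K$, and let $M\to\infty$. This proves (b).
\end{proof}

\begin{remark}
Condition (b) holds if $T$ is also bounded from $H^{s+\varepsilon}$ to $H^{-s+\varepsilon}$ for some $\varepsilon>0$, since then $\|(I-\Pi_{Mn})S\Pi_n\|\le CM^{-\varepsilon}$. It does not follow from the GLT property, as the next example shows.
\end{remark}

\begin{example}
Let $d=s=1$. Put $Ve_k=e_{k^3}$ if $k$ is not a cube, and $Ve_k=0$ otherwise. Let $S=I+(V+V^*)/2$ and $T=\Lambda S\Lambda$. On each of the disjoint pairs $\{e_k,e_{k^3}\}$ with $k$ not a cube,
$$S=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
S^{-1}=\frac43\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$
Both are the identity on the remaining basis vectors. Cubes have density zero, so $S$ has principal symbol $1$ and $S^{-1}$ has principal symbol $4/3$. Thus $T$ is coercive, and in every scheme it has the same GLT symbol as $-d^2/dx^2$. For linear finite elements this is $2-2\cos\theta$. The symbol predicts $N(\lambda)\sim\sqrt\lambda/\pi$, whereas Theorem \ref{negative} gives
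$$N(\lambda)\sim\frac2{\sqrt3}\,\frac{\sqrt\lambda}{\pi}.$$
\end{example}

\section{Application}

The procedures of \cite{KS,SS} compute the Fourier coefficients of the symbol separately for each matrix-sequence. Under the hypotheses of Theorem \ref{converse}, one computation serves for all schemes. One finds $\kappa$ for the simplest consistent scheme, extracts $p$ by \eqref{germ}, and inserts it in \eqref{intro}. For a mapped mesh one uses Theorem \ref{domains}. In one dimension the possible symbols can be listed.

\begin{corollary}\label{zeta}
Let $d=1$, let $\phi=\psi$ be the B-spline of degree $q$, and assume the hypotheses of Theorem \ref{converse} or Theorem \ref{positive}. Then there are $a_+,a_-\in L^\infty(0,1)$ such that the periodic extension of $\kappa$ satisfies, for a.e.\ $x$ and $0<\theta<2\pi$,
$$\kappa(x,\theta)=\frac{(2-2\cos\theta)^{q+1}}{(2\pi)^\nu}
\Big[a_+(x)\,\zeta\Big(\nu,\frac\theta{2\pi}\Big)+a_-(x)\,\zeta\Big(\nu,1-\frac\theta{2\pi}\Big)\Big].$$
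Here $\nu=2q+2-m>1$, and $\zeta(\nu,y)=\sum_{j\ge0}(j+y)^{-\nu}$ is the Hurwitz zeta function.
\end{corollary}

\begin{proof}
We have $p(x,\xi)=a_\pm(x)|\xi|^m$ for $\pm\xi>0$, and $|\widehat\phi(\xi)|^2=(2-2\cos\xi)^{q+1}|\xi|^{-2q-2}$. Insert these in \eqref{intro}. Since $t,t'<q+\frac12$, we have $\nu>1$.
\end{proof}

So the number $m$ and two functions of $x$ determine the whole symbol. For $q=1$, $m=2$ and $a_\pm=a$, the formula reduces to $a(x)(2-2\cos\theta)$, the symbol approximated numerically in \cite{KS}.

In any dimension, a smooth GLT symbol forces the principal symbol of a differential operator.

\begin{corollary}
Under the hypotheses of Theorem \ref{converse}, suppose that $\kappa$ is not a.e.\ zero and that $\kappa(x,\cdot)$ is $C^\infty$ near $\theta=0$ for a.e.\ $x$. Then $m$ is a nonnegative integer, and $p(x,\cdot)$ is a homogeneous polynomial for a.e.\ $x$.
\end{corollary}

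\begin{proof}
Along a subsequence of $L$, the limit \eqref{germ} holds a.e.\ and is finite. Hence, for a.e.\ $x$, the Taylor series of $\kappa(x,\cdot)$ at $0$ has no term of degree less than $m$. The limit is then the term of degree $m$ if $m$ is a nonnegative integer, and zero otherwise. By \eqref{intro}, $p$ is not a.e.\ zero.
\end{proof}

Finally we treat dense matrices whose entries have no explicit formula. Let
$$\mathcal L=I-\operatorname{div}(a(x)\nabla)\quad\text{on }\T^d,$$
where $a$ is real symmetric, uniformly positive definite, bounded and measurable. Weyl's law for such operators is classical \cite{BS}. Our concern is the discretization of their spectral fractional powers.

\begin{theorem}
For $0<\gamma<1$, the operator $\mathcal L^\gamma:H^\gamma\to H^{-\gamma}$ is a GLT operator with principal symbol $p=(a(x)\xi\cdot\xi)^\gamma$. Hence $\{n^{-2\gamma}A_n(\mathcal L^\gamma)\}_n$ has the GLT symbol \eqref{intro} for every scheme with $\phi,\psi\in H^\gamma(\R^d)$.
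\end{theorem}

\begin{proof}
Boundedness follows from $\mathcal L\le C\Lambda^2$ and the Heinz inequality. Put $\ell=a(x)\xi\cdot\xi$, and write $D^{(i)}$ for the components of $D$. By Theorem \ref{algebra},
$$S=\Lambda^{-1}\mathcal L\Lambda^{-1}
=\Lambda^{-2}+\sum_{i,j}(D^{(i)}\Lambda^{-1})\,a_{ij}\,(D^{(j)}\Lambda^{-1})$$
belongs to $\mathcal G$ and has symbol $\ell/|\xi|^2$. For $\tau>0$ let $G_n=(\Lambda_n^2+\tau)^{-1/2}$, $b_n=\Lambda_nG_n$ and $\mathcal L_n=n^{-2}\mathcal L$. Then
$$(\mathcal L_n+\tau)^{-1}=G_n\,(b_nSb_n+I-b_n^2)^{-1}\,G_n .$$
Up to errors tending to zero in norm, $G_n$ and $b_n$ are bounded continuous functions of $D/n$, so they are multipliers. The sequence $b_nSb_n+I-b_n^2$ is a self-adjoint multiplier with a uniform positive lower bound. By polynomial approximation its inverse is a multiplier with the reciprocal symbol. Thus $(\mathcal L_n+\tau)^{-1}$ is a multiplier with symbol $(\ell+\tau)^{-1}$.

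For an annulus $E$ put $X_n(\tau)=P_n^E\mathcal L_n(\mathcal L_n+\tau)^{-1}P_n^E$. Then $X_n(\tau)\simeq1_E\,\ell/(\ell+\tau)$, and
$$P_n^E\mathcal L_n^\gamma P_n^E=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\tau^{\gamma-1}X_n(\tau)\,d\tau .$$
We have $0\le X_n(\tau)\le\min(1,C/\tau)$ and $\|X_n'(\tau)\|\le1/\tau$. So the integral is a limit of finite Riemann sums in operator norm, uniformly in $n$. Lemma \ref{calculus}(b) gives $P_n^E\mathcal L_n^\gamma P_n^E\simeq1_E\,\ell^\gamma$, and Theorem \ref{direct} completes the proof.
\end{proof}

\section{Conclusions}

For operators bounded between Sobolev spaces, with the standard normalization, the GLT property of one consistent scheme along all uniform meshes is equivalent to the existence of a measurable homogeneous principal symbol. It then holds for all the schemes and smooth geometry maps considered here. For a Hermitian coercive operator of positive order on the torus, the symbol gives the correct Weyl constant exactly when the reduction of the operator to order zero belongs to $\mathcal G$. Our results do not cover unstructured meshes, or finite difference methods that are not of Petrov--Galerkin type. We have proved the spectral criterion only on the torus, and its extension to boundary value problems is a natural next step.

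\end{document}
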